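\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{The Minimax Regret of Hybrid Combinatorial Bandits\\ with Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hybrid combinatorial bandit with probabilistically triggered arms, the learner receives $N_i$ offline samples of each of $m$ base arms, with bias at most $V_i$. It then plays $T$ actions, each triggering at most $K$ arms on average. Zhou et al.\ (2025) gave gap-dependent and gap-independent regret bounds for this problem. We improve both, by polynomial factors for some datasets, and prove lower bounds for all parameter values. With smoothness constant $B$, the minimax regret is, up to universal constants,
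\[
B\int_0^1\min\Big\{KT,\ \min\{T,\theta^{-2}\}\sum_{i=1}^m e^{-N_i(\theta-V_i)_+^2}\Big\}\,d\theta .
\]
An index algorithm attains this rate with one call per round to any approximation oracle. Our gap-dependent bound is the value of a convex program in which the arms of an action share one error budget. It is tight in the worst case for every profile of gaps, sample sizes and bias bounds, at long horizons and up to constant factors and a constant rescaling of the gaps. It also gives the exact threshold on the total bias of an action below which offline data guarantees bounded regret.
\end{abstract}

\section{Introduction}

Ranking, routing and influence maximization can all be modeled as combinatorial multi-armed bandits with probabilistically triggered arms (CMAB-T), where an action reveals the outcomes of a random set of base arms \citep{chen16,wang17}. In such applications the learner often holds logs from an earlier deployment. The logs may cover the arms unevenly, and their means may differ from the present ones.

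\citet{zhou25} formalized this \emph{hybrid} problem, H-CMAB-T, and analyzed an algorithm called hybrid CUCB. Their gap-dependent bound credits the offline data of an arm only if its discrepancy is below a $1/(2BK)$ fraction of its gap, even when every other arm is known exactly. Their gap-independent bound depends on the largest discrepancy, so one biased arm can return it to the purely online order $B\sqrt{mKT\log T}$.

Two difficulties stand in the way of a sharp answer. First, regret is incurred by actions, so the accuracy needed for one arm depends on how well the arms triggered with it are known. Second, an arm with many offline samples can still look good by chance, and when there are many such arms these accidents affect the rate. We address two questions.

\textit{(1) How should the gap of an action be divided among arms whose offline data differ in quality?}

\textit{(2) What is the minimax regret for arbitrary sample sizes and bias bounds?}

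Our contributions are as follows.

\textbf{Algorithm Design.} We propose \emph{hybrid CMOSS}, which caps an online index by an offline index. Both use a MOSS-type radius whose horizon depends on the offline accuracy of the arm. The algorithm has one parameter $H$.

\textbf{Theoretical Analysis.} With $H=16T^2$, the regret is bounded by a convex program that divides each gap optimally (Theorem~\ref{thm:dep}). This choice improves both theorems of \citet{zhou25}, constants included. The gain in the gap-dependent bound can be a factor $K$, or a change from logarithmic to bounded regret. A second choice of $H$ attains the rate in the abstract (Theorem~\ref{thm:indep}), which can be smaller than the earlier bound by a factor of order $\sqrt{mK\log T}$.

\textbf{Lower Bounds.} The gap-independent rate is optimal up to a universal constant for all $m,K,T,N,V$. The convex program is also necessary, in the sense of Theorem~\ref{thm:deplow}. Finally, no single algorithm has the full guarantees of both choices of $H$ (Proposition~\ref{prop:cross}).

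\section{Related Work}

\textbf{Online Bandits.} \citet{wang17} proved an $O(B\sqrt{mKT\log T})$ bound for CMAB-T. We use their reverse amortization argument, and we convert triggering probabilities into observation counts as in \citet{liu23}. Our radius is that of MOSS \citep{audibert09}, analyzed by peeling as in \citet[Chapter~9]{ls20}. Arm-dependent horizons for MOSS appear in \citet{lattimore15}. For linear semi-bandits, mirror descent achieves $O(\sqrt{mKT})$ \citep{audibert14}. \citet{ye25} introduced CMOSS and bounded the underestimation of the optimal action arm by arm, as we do. For $K\le m/2$ their bound is $O(\sqrt{mKT}\log K)$, with an additional inverse observation probability under cascading feedback. Our gap-dependent lower bound builds on the disjoint correlated paths of \citet{kveton15}.

\textbf{Offline Bandits.} \citet{xiao21} study the minimax optimality of index rules that use logged data alone. \citet{liu25} give near-optimal guarantees for combinatorial problems under coverage conditions.

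\textbf{Hybrid Bandits.} For multi-armed bandits with unbiased logs, see \citet{shivaswamy12} and \citet{sentenac25}, who find the minimax regret up to logarithmic factors. \citet{cheung24} introduced the known bias bound, the discrepancy $\omega_i$ and the minimum of two confidence bounds, all of which we use. Their gap-independent upper and lower bounds are a logarithmic factor apart and depend on the bias through $\max_iV_i$. The extended version of their paper also treats combinatorial bandits. Recent work covers Thompson sampling \citep{li26} and linear bandits \citep{han26,chandak26}. The closest work is \citet{zhou25}, with which we compare in detail below.

\section{Problem Setup}

We use the model of \citet{zhou25}. There are $m$ base arms and an action set $\mathcal S$. In round $t$ the learner chooses $S_t\in\mathcal S$. The environment draws a fresh outcome vector $X^{(t)}\in[0,1]^m$ with mean $\mu=\mu^\on$ and a triggered set $\tau_t\sim D^{\mathrm{trig}}(S_t,X^{(t)})$. The learner observes $X_i^{(t)}$ for $i\in\tau_t$ and earns a nonnegative reward with mean $r_{S_t}(\mu)$. Outcomes of different arms may be dependent. Triggering does not bias the observations:
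\begin{equation}\label{eq:ident}
\E[X_i\mid i\in\tau]=\mu_i\quad\text{under every action that can trigger } i .
\end{equation}
Let $p_i^S$ be the probability that $S$ triggers $i$. Let $K\in[m]$ be an integer with $\sum_ip_i^S\le K$ for all $S$, an expected size as in \citet{liu24}. The parameter $K$ of \citet{zhou25}, the largest number of arms that one action can trigger, is one admissible value.

\textbf{Bias control.} The offline data $\mathcal B$ contains $N_i\ge0$ i.i.d.\ samples of arm $i$, with values in $[0,1]$, mean $\mu_i^\off$ and average $\hat\mu_i^\off$. It is independent of the online draws. Nothing is assumed about dependence between the samples of different arms. The learner knows $V\in[0,1]^m$ with $|\mu_i^\off-\mu_i|\le V_i$. With $1/0=\infty$, define
\[
\omega_i=V_i+\mu_i^\off-\mu_i\in[0,2V_i],\qquad \varepsilon_i=\min\{1,\ V_i+N_i^{-1/2}\}.
\]

\textbf{Oracle and regret.} Let $\opt_{\mu'}=\sup_Sr_S(\mu')<\infty$. On input $\mu'$, an $(\alpha,\beta)$-approximation oracle returns, with probability at least $\beta$, an action $S$ with $r_S(\mu')\ge\alpha\opt_{\mu'}$. The regret is
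\[
\Reg(T)=\alpha\beta T\opt_\mu-\E\sum_{t=1}^Tr_{S_t}(\mu).
\]
Since the oracle is called on index vectors, the two standard conditions are taken over all of $[0,1]^m$.

\begin{condition}[Monotonicity]\label{c:mono}
Each $r_S$ is nondecreasing in every coordinate.
\end{condition}
\begin{condition}[1-Norm TPM Bounded Smoothness]\label{c:tpm}
For all $S$ and $\mu'$, $|r_S(\mu)-r_S(\mu')|\le B\sum_ip_i^S|\mu_i-\mu_i'|$.
\end{condition}

Let $\mathcal I$ be the class of all such instances with given $(m,K,B,N,V)$. The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $\Reg(T)$ over $\mathcal I$, with $\alpha=\beta=1$. Here an algorithm may know the actions, the reward function and the triggering rule, and may use unlimited computation. We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$, and $\asymp$ denotes equality up to universal constant factors.

\section{The Hybrid CMOSS Algorithm}

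\begin{algorithm}[h]
\caption{Hybrid CMOSS}\label{alg}
\begin{algorithmic}[1]
\Require offline data $\mathcal B$, bias bound $V$, parameter $H\ge1$, Oracle
\For{each arm $i$}
\State $H_i\gets\max\{H,\varepsilon_i^{-2}\}$,\quad $T_i\gets0$,\quad and define $\rad_i(s)=\sqrt{\log_+(H_i/s)/s}$
\State $\UCB^\off(i)\gets\hat\mu_i^\off+V_i+\rad_i(N_i)$ \Comment{$\infty$ if $N_i=0$}
\EndFor
\For{$t=1,\dots,T$}
\State $\UCB_t^\on(i)\gets\hat\mu_i^\on+\rad_i(T_i)$ for each $i$ \Comment{$\infty$ if $T_i=0$}
\State $\bar\mu_{i,t}\gets\min\{\UCB_t^\on(i),\UCB^\off(i),1\}$ for each $i$
\State Play $S_t\gets\mathrm{Oracle}(\bar\mu_{1,t},\dots,\bar\mu_{m,t})$
\State For each $i\in\tau_t$, update the count $T_i$ and the online average $\hat\mu_i^\on$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps the two sources of data separate. An arm is then overestimated only if both sources overestimate it, and the analysis can multiply the two probabilities. The parameter $H$ allows each index to fall below its mean by about $H^{-1/2}$. This would waste the data of an arm that is already known more accurately, so such an arm receives the longer horizon $\varepsilon_i^{-2}$.

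\section{Theoretical Analysis}

We state and discuss the results here, and prove them in the appendix. All upper bounds hold for every instance in $\mathcal I$ and every $(\alpha,\beta)$-approximation oracle.

\subsection{Gap-Dependent Bound}

Let $\Delta_S=(\alpha\opt_\mu-r_S(\mu))_+$, and call $S$ \emph{bad} if $\Delta_S>0$. Let $\Delta$ be the infimum of $\Delta_S$ over bad actions, and $\Delta^i_{\min}$ the infimum over bad actions with $p_i^S>0$. An empty infimum is $\infty$. Put
\[
L=\log(16T^2),\qquad c_i=\min\big\{1,\ \omega_i+2\sqrt{L/N_i}\big\}.
\]
With high probability the offline data alone keeps the index of arm $i$ below $\mu_i+c_i$. Reducing this error to $\theta_i$ online costs regret of order $BL(1/\theta_i-1/c_i)$. For $\rho\in(0,1)$, the cheapest way to keep the total error of each bad action below a fraction $\rho$ of its gap is given by the convex program
\[
\Gamma_\rho=\inf\Big\{\sum_{i=1}^m\Big(\frac1{\theta_i}-\frac1{c_i}\Big):\ 0<\theta_i\le c_i,\quad B\sum_ip_i^S\theta_i\le\rho\Delta_S\ \text{ for all bad }S\Big\}.
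\]

\begin{theorem}[Gap-Dependent Regret Bound]\label{thm:dep}
Hybrid CMOSS with $H=16T^2$ satisfies, for all $\rho\in(0,1)$,
\[
\Reg(T)\le\frac{B}{1-\rho}\,\big(5L\,\Gamma_\rho+2m\big).
\]
\end{theorem}

The algorithm does not solve the program and does not know $\rho$. For comparison, put $L_0=\log(4mT^3)$ and $N_i'=N_i(1-2BK\omega_i/\Delta^i_{\min})_+^2$. Apart from a further nonnegative term, the bound in Theorem~1 of \citet{zhou25} is
\begin{equation}\label{eq:old}
\sum_i\Big(\frac{64\sqrt2B^2KL_0}{\Delta^i_{\min}}-8B\sqrt{2N_i'L_0}\Big)_++4Bm .
\end{equation}
Dividing every gap equally among $K$ arms already improves on it.

\begin{corollary}\label{cor:dom}
Suppose all $\Delta^i_{\min}>0$, and let $U=\{i:N_i'<16B^2K^2L/(\Delta^i_{\min})^2\}$. With $H=16T^2$,
\[
\Reg(T)\le\sum_{i\in U}\frac{20B^2KL}{\Delta^i_{\min}}+4Bm .
\]
If $mT\ge4$, each summand is at most half of the corresponding summand of \eqref{eq:old}.
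\end{corollary}

\textbf{The threshold for bounded regret.} Let $\rho_0=\sup_{S\text{ bad}}B\sum_ip_i^S\omega_i/\Delta_S$. Suppose $\rho_0<1$ and all $N_i\ge16B^2K^2L/((1-\rho_0)\Delta)^2$. Then $\theta=c$ is feasible for $\rho=(1+\rho_0)/2$, so $\Reg(T)\le4Bm/(1-\rho_0)$. The threshold $1$ is exact. For every $\rho_0>1$ there is an instance on which any algorithm with worst-case regret $o(T^{3/4})$ has regret $\Omega(\log T)$, however large the $N_i$ are (Appendix~\ref{app:deplow}). In contrast, \eqref{eq:old} is bounded only if each arm separately has $\omega_i<\Delta^i_{\min}/(2BK)$.

\textbf{Tightness.} For $g\in(0,\infty)^m$, let $R^*(T,g)$ be the minimax regret over the instances in $\mathcal I$ with $\Delta^i_{\min}\ge g_i$ for all $i$. Put $g_{\min}=\min_ig_i$ and $\bar c_i=\min\{1,V_i+2\sqrt{L/N_i}\}$. The worst-case form of our program is
\[
\bar\Gamma(g)=\min\Big\{\sum_i\Big(\frac1{\theta_i}-\frac1{\bar c_i}\Big):\ 0<\theta_i\le\bar c_i,\quad B\sum_{i\in J}\theta_i\le\max_{i\in J}g_i\ \text{ whenever }1\le|J|\le K\Big\}.
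\]

\begin{theorem}[Gap-Dependent Minimax Regret]\label{thm:deplow}
For all $m,K,B,T,N,V$ and $g$,
\[
\tfrac1{24}\min\big\{BL\,\bar\Gamma(128g),\ g_{\min}T^{3/4}\big\}\ \le\ R^*(T,g)\ \le\ 5BL\,\bar\Gamma(g/4)+4Bm .
\]
\end{theorem}

Since $\bar\Gamma(g)\le BmK/g_{\min}$, the minimum equals its first term once $T^{3/4}\ge B^2mKL/g_{\min}^2$. The lower bound uses dependence between arms, both online and in the logs. If the logs of different arms are required to be independent, it holds with $KN_i$ in place of $N_i$.

The lower-bound instance in Appendix~E of \citet{zhou25} triggers one arm per round. Corollary~\ref{cor:dom} therefore applies to it with $K=1$, so that instance cannot show that the factor $K$ is needed. We use a different construction.

\subsection{Gap-Independent Bound}

For $\theta\ge0$ define
\[
w_i(\theta)=e^{-N_i(\theta-V_i)_+^2},\qquad W(\theta)=\sum_iw_i(\theta),\qquad n(\theta)=\min\{T,\theta^{-2}\}.
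\]
Roughly, $W(\theta)$ is the expected number of arms that the offline data leaves unresolved at accuracy $\theta$. Each of them absorbs about $n(\theta)$ online observations, and at most $KT$ observations are made in expectation. This suggests the quantities
\[
\Phi=\int_0^1\min\{KT,\ W(\theta)n(\theta)\}\,d\theta,\qquad
\theta_*=\max\{\theta\in[0,1]:W(\theta)n(\theta)\ge KT\}.
\]
The function $Wn$ is continuous and nonincreasing, and equals $mT$ at $0$. Thus $\theta_*$ exists and can be computed from $K,T,N,V$ before play begins.

\begin{theorem}[Gap-Independent Minimax Regret]\label{thm:indep}
Hybrid CMOSS with $H=n(\theta_*)$ satisfies $\Reg(T)\le110\,B\Phi$. For all $m,K,B,T,N,V$,
\[
\frac{B\Phi}{650}\le R^*(T)\le110\,B\Phi .
\]
The lower bound holds already for affine rewards, deterministic triggering, and Bernoulli arms that are independent both online and offline.
\end{theorem}

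\begin{corollary}\label{cor:phi}
Let $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(m)}$ be the sorted $\varepsilon_i$, and let $\Psi=\sum_{j\le K}\min\{T\varepsilon_{(j)},\sqrt T\}$. Then $R^*(T)\asymp B(KT\theta_*+\Psi)$. If $N_i=N\ge1$ and $V_i=V$ for all $i$, then
\[
R^*(T)\asymp BKT\min\Bigg\{1,\ \sqrt{\frac m{KT}},\ V+\sqrt{\frac1N\log\Big(e+\frac mK\min\Big\{1,\frac NT\Big\}\Big)}\Bigg\}.
\]
\end{corollary}

The term $KT\theta_*$ is the cost of searching among many plausible arms. The term $\Psi$ is the cost of the $K$ least known arms, each of which can be observed at most once per round. Without offline data $\Phi\le2\sqrt{mKT}$, so the theorem also removes the factor $\sqrt{\log T}$ from the bound of \citet{wang17}.

We now compare the two choices of $H$. Theorem~2 of \citet{zhou25} bounds the regret by $\min\{\psi,\gamma\}+4Bm$ plus a nonnegative term. There
\[
\psi\ge8\sqrt2B\sqrt{mKTL_0},\qquad \gamma=16BKT\sqrt{2L_0/\tau_*}+BKT\max_i\omega_i,
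\]
and $\tau_*$ is the largest integer with $\sum_i(\tau_*-N_i)_+\le KT$.

\begin{proposition}\label{prop:cross}
(a) Let $M(\theta)=|\{i:c_i>\theta\}|$. With $H=16T^2$,
\[
\Reg(T)\le B\int_0^1\min\big\{KT,\ M(\theta)\min\{T,5L/\theta^2\}\big\}\,d\theta+2Bm .
\]
If $mT\ge4$, the first term is at most $\min\{\psi,\gamma\}$.

(b) With $H=n(\theta_*)$, $\Reg(T)\le20BL\,\Gamma_{1/2}+80B^2mK/\Delta+Bm$.

(c) No algorithm satisfies both $\Reg(T)=O(B\Phi)$ and $\Reg(T)=O(BL\Gamma_{1/2}+Bm)$ with universal constants.
\end{proposition}

So the first choice of $H$ improves both earlier theorems at once. The second is minimax optimal and keeps the same logarithmic term up to a constant. By (c), it must pay a larger additive term.

\section{Examples}

\textbf{One missing arm.} Suppose $\Delta^1_{\min}=\Delta$, $N_1=0$, and $c_i\le\Delta/(4BK)$ for $i\ge2$. Take $\rho=1/2$, $\theta_1=\min\{c_1,\Delta/(4B)\}$, and $\theta_i=c_i$ for $i\ge2$. Theorem~\ref{thm:dep} gives $40B^2L/\Delta+4Bm$. The leading term of \eqref{eq:old} is larger by a factor of order at least $K$.

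\textbf{One mildly biased arm.} Now let arm $1$ have $\omega_1=\Delta/(8B)$ and enough data that $c_1\le\Delta/(4B)$. The same choice of $\theta$ gives regret at most $4Bm$. For $K\ge4$ we have $N_1'=0$, so \eqref{eq:old} still exceeds $B^2KL_0/\Delta$.

\textbf{One strongly biased arm.} Let $V_1=\omega_1=1/2$, and let $V_i=0$ and $N_i\ge m^2T$ for $i\ge2$. Then $\Phi\le3\sqrt T$. In contrast, $\min\{\psi,\gamma\}\ge\frac12B\sqrt{mKTL_0}$ once $T\ge mL_0$.

\textbf{Balanced unbiased logs.} For $V=0$ and $N=T\ge\log(em/K)$, Corollary~\ref{cor:phi} gives $R^*(T)\asymp BK\sqrt{T\log(em/K)}$. The logarithm in $\gamma$ can therefore be reduced, but it cannot simply be deleted.

\section{Conclusion}

We determined the minimax regret of H-CMAB-T up to universal constants for every profile of sample sizes and bias bounds. We also showed that the gap-dependent regret is governed by an error budget shared among the arms of each action. The constants are not optimized, and Theorem~\ref{thm:deplow} concerns the worst action set. Optimal bounds for a fixed action set remain open, as does the sharp gap-dependent rate when the logs of different arms are independent.

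\appendix
\section*{Appendix}

\section{Technical Lemmas}

Let $T_{i,t}$ be the number of observations of arm $i$ in rounds $1,\dots,t$, and let $Z_{i,t}$ be their sum minus $T_{i,t}\mu_i$. By \eqref{eq:ident} and Hoeffding's lemma, $\exp(\kappa Z_{i,t}-\kappa^2T_{i,t}/8)$ is a supermartingale given $\mathcal B$, for every real $\kappa$. Ville's inequality with $\kappa=\pm4x/s$ gives, for $x,s>0$ and either sign,
\begin{equation}\label{eq:ville}
\Prob(\exists t:\ T_{i,t}\le s,\ \pm Z_{i,t}\ge x\mid\mathcal B)\le e^{-2x^2/s}.
\end{equation}
If $N_i\ge1$, then $\varepsilon_i^{-2}\le N_i$, and so
\begin{equation}\label{eq:off}
\UCB^\off(i)-\mu_i=(\hat\mu_i^\off-\mu_i^\off)+\omega_i+\rad_i(N_i),\qquad N_i\,\rad_i(N_i)^2=\log_+(H/N_i).
\end{equation}

Let $S^*$ be an optimal action. If none exists, take a nearly optimal one and pass to the limit in the final bounds. Define
\[
d_i=\max_{t\le T}(\mu_i-\bar\mu_{i,t})_+,\qquad D=\sum_ip_i^{S^*}d_i,\qquad
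C_i(\theta)=\E\sum_{t\le T}\I\{i\in\tau_t,\ \bar\mu_{i,t}>\mu_i+\theta\}.
\]
Note that $\sum_iC_i(\theta)\le KT$. Given the past and $S_t$, the event $i\in\tau_t$ has probability $p_i^{S_t}$. Hence for $x\in[0,1]$,
\begin{equation}\label{eq:layer}
\E\sum_{t\le T}p_i^{S_t}(\bar\mu_{i,t}-\mu_i-x)_+=\int_x^1C_i(\theta)\,d\theta .
\end{equation}

\begin{lemma}\label{lem:dec}
Let $G_t=\{r_{S_t}(\bar\mu_t)\ge\alpha\opt_{\bar\mu_t}\}$. Then $\Reg(T)\le\sum_t\E[\I\{G_t\}\Delta_{S_t}]$, and
\begin{equation}\label{eq:round}
\I\{G_t\}\Delta_{S_t}\le BD+B\sum_ip_i^{S_t}(\bar\mu_{i,t}-\mu_i)_+ .
\end{equation}
In particular,
\begin{equation}\label{eq:master}
\Reg(T)\le BT\,\E D+B\int_0^1\sum_iC_i(\theta)\,d\theta .
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\Prob(G_t)\ge\beta$ and rewards are nonnegative. Apply Conditions~\ref{c:mono} and~\ref{c:tpm} to the coordinatewise minimum and maximum of $\mu$ and $\bar\mu_t$. This gives
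\[
r_{S^*}(\mu)\le r_{S^*}(\bar\mu_t)+BD,\qquad r_{S_t}(\bar\mu_t)\le r_{S_t}(\mu)+B\sum_ip_i^{S_t}(\bar\mu_{i,t}-\mu_i)_+ .
\]
On $G_t$ we have $\alpha r_{S^*}(\bar\mu_t)\le r_{S_t}(\bar\mu_t)$, which yields \eqref{eq:round}. Then \eqref{eq:layer} gives \eqref{eq:master}.
\end{proof}

\begin{lemma}[Underestimation]\label{lem:under}
For $\theta>0$, $\Prob(d_i\ge\theta)\le5/(H_i\theta^2)$. Consequently $\E d_i\le5/\sqrt{H_i}$, and $\E(d_i-x)_+\le5/(H_ix)$ for $x>0$.
\end{lemma}
\begin{proof}
Suppose the online index is at most $\mu_i-\theta$ at a count in $[2^k,2^{k+1})$. At that count, $-Z_{i,t}\ge2^k\theta+\sqrt{2^k\log_+(H_i/2^{k+1})}$. By \eqref{eq:ville} this has probability at most $(2^{k+1}/H_i)e^{-2^k\theta^2}$. The sum over $k\ge0$ is at most $(4/H_i)\int_0^\infty e^{-x\theta^2}dx=4/(H_i\theta^2)$.

By \eqref{eq:off}, $\omega_i\ge0$ and Hoeffding's inequality, the offline index is at most $\mu_i-\theta$ with probability at most $(N_i/H_i)e^{-2N_i\theta^2}\le1/(H_i\theta^2)$. Adding the two bounds gives the tail estimate, and integrating it gives the rest.
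\end{proof}

\begin{lemma}[Overestimation]\label{lem:over}
Let $\theta\in(0,1]$ and $\ell=\max\{1,\log(H_i\theta^2)\}$. Then
\begin{equation}\label{eq:prod}
C_i(\theta)\le\Prob\big(\UCB^\off(i)>\mu_i+\theta\big)\cdot\min\{T,(4\ell+2)/\theta^2\}.
\end{equation}
If $H\le16T^2$, then $C_i(\theta)\le\min\{T,5L/\theta^2\}$ for $\theta<c_i$, and $C_i(\theta)\le1/256$ for $c_i\le\theta<1$.
\end{lemma}
\begin{proof}
Condition on $\mathcal B$. No round is counted in $C_i(\theta)$ unless $\UCB^\off(i)>\mu_i+\theta$. Distinct counted rounds have distinct counts $s=T_{i,t-1}$, and at most $4\ell/\theta^2+1$ of these counts are below $4\ell/\theta^2$.

For $s\ge4\ell/\theta^2$ we have $\log_+(H_i/s)\le\ell$, so $\rad_i(s)\le\theta/2$. By \eqref{eq:ville}, the online index exceeds $\mu_i+\theta$ at count $s$ with probability at most $e^{-s\theta^2/2}$. These probabilities sum to at most $e^{-2}(1+2/\theta^2)\le1/\theta^2$. This proves \eqref{eq:prod}.

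Now let $H\le16T^2=e^L$. Since $c_i\le2\sqrt L\,\varepsilon_i$, every $\theta<c_i$ has $H_i\theta^2\le\max\{H,4L\}\le e^L$. Thus $4\ell+2\le5L$. If $c_i\le\theta<1$, then by \eqref{eq:off} the event in \eqref{eq:prod} requires $\hat\mu_i^\off-\mu_i^\off>\sqrt{L/N_i}$. So $C_i(\theta)\le Te^{-2L}\le1/256$.
\end{proof}

The next lemma compares $C_i$ with the integrand of $\Phi$. The important point is that the exponent $2/5$ is below $1/2$.

\begin{lemma}\label{lem:soft}
For $u\in(0,1/4]$ and $A=\max\{1,Hu^2\}$, we have $C_i(4u)\le4\,w_i(u)\,n(u)\,A^{2/5}$.
\end{lemma}
\begin{proof}
Let $z=\sqrt{N_i}\,(u-V_i)_+$, so that $w_i(u)=e^{-z^2}$. We have $u\le\max\{1,z\}\varepsilon_i$. This is clear if $\varepsilon_i=1$, and otherwise it follows from $u\le V_i+zN_i^{-1/2}$. Hence $H_i(4u)^2\le16Ae^{z^2}$. With $\theta=4u$ in \eqref{eq:prod},
\[
\frac{4\ell+2}{16u^2}\le\frac{1+(\log A+z^2)/4}{u^2}\le\frac{A^{1/4}e^{z^2/4}}{u^2}.
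\]
So the minimum in \eqref{eq:prod} is at most $n(u)A^{1/4}e^{z^2/4}$. If $z<1$ we are done, since $e^{z^2/4}\le e^{5/4}w_i(u)\le4w_i(u)$.

Let $z\ge1$. Then $N_iu^2\ge1$, so $\log_+(H/N_i)\le\log A$. Also $\sqrt{N_i}(4u-\omega_i)\ge4z$. By \eqref{eq:off} and Hoeffding's inequality,
\[
\Prob\big(\UCB^\off(i)>\mu_i+4u\big)\le\exp\big(-2(4z-\sqrt{\log A})_+^2\big)\le e^{-2z^2}A^{2/15}.
\]
The last step uses $(x-y)_+^2\ge x^2/16-y^2/15$ for $x,y\ge0$, which follows from $x\le(x-y)_++y$ and Cauchy--Schwarz. Multiplying the two factors finishes the proof, as $1/4+2/15<2/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dep}}

Let $(\theta_i)$ be feasible for $\Gamma_\rho$. If $G_t$ holds and $S_t$ is bad, subtract $B\sum_ip_i^{S_t}\theta_i\le\rho\Delta_{S_t}$ from \eqref{eq:round}. This gives
\begin{equation}\label{eq:amort}
(1-\rho)\I\{G_t\}\Delta_{S_t}\le BD+B\sum_ip_i^{S_t}(\bar\mu_{i,t}-\mu_i-\theta_i)_+ ,
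\end{equation}
which holds trivially in all other rounds. For any $H\le16T^2$, equation \eqref{eq:layer} and Lemma~\ref{lem:over} give
\begin{equation}\label{eq:cost}
\E\sum_{t,i}p_i^{S_t}(\bar\mu_{i,t}-\mu_i-\theta_i)_+\le5L\sum_i\Big(\frac1{\theta_i}-\frac1{c_i}\Big)+\frac m{256}.
\end{equation}
For $H=16T^2$, Lemma~\ref{lem:under} gives $T\,\E D\le5K/4\le5m/4$. Sum \eqref{eq:amort} over $t$, apply Lemma~\ref{lem:dec}, and take the infimum over $(\theta_i)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
Let $x_i=\Delta^i_{\min}/(2BK)$. The choice $\theta_i=\min\{c_i,x_i\}$ is feasible for $\rho=1/2$. If $i\notin U$, then $x_i=\infty$ or $N_i(x_i-\omega_i)_+^2\ge4L$. Thus $c_i\le x_i$, and the arm contributes nothing. If $i\in U$, it contributes at most $10BL/x_i$.

When $mT\ge4$ we have $L\le L_0$. For $i\in U$, the summand of \eqref{eq:old} is then at least $32\sqrt2B^2KL_0/\Delta^i_{\min}$, and $32\sqrt2>40$.
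\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:deplow}]
Let $\theta$ be optimal for $\bar\Gamma(g/4)$, and let $S$ be bad. Since $p_i^S\le1$ and $\sum_ip_i^S\le K$, the sum $\sum_ip_i^S\theta_i$ is at most the sum of the $K$ largest $\theta_i$ among arms with $p_i^S>0$. All these arms have $g_i\le\Delta_S$, so $B\sum_ip_i^S\theta_i\le\Delta_S/4$.

Hence $(\min\{2\theta_i,c_i\})_i$ is feasible for $\Gamma_{1/2}$. As $c_i\le2\bar c_i$, its cost is at most $\bar\Gamma(g/4)/2$. Now apply Theorem~\ref{thm:dep}.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{thm:indep}}

\subsection{The Regret Bound}

Let $F(u)=\min\{KT,W(u)n(u)\}$ and $u_0=H^{-1/2}=\max\{\theta_*,T^{-1/2}\}$. We bound the two terms of \eqref{eq:master}.

\textbf{Underestimation.} For any $p\in[0,1]^m$ with $\sum_ip_i\le K$,
\begin{equation}\label{eq:top}
T\sum_ip_i\min\{u_0,\varepsilon_i\}=\int_0^{u_0}T\sum_ip_i\I\{\varepsilon_i>u\}\,du\le e\Phi .
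\end{equation}
Indeed, for $u\le\theta_*$ the integrand is at most $KT=F(u)$. For $u\le T^{-1/2}$ we have $n(u)=T$, and $\varepsilon_i>u$ implies $w_i(u)\ge1/e$, so the integrand is at most $eF(u)$. Since $H_i^{-1/2}=\min\{u_0,\varepsilon_i\}$, Lemma~\ref{lem:under} gives $T\,\E D\le5e\Phi$.

\textbf{Overestimation.} By Lemma~\ref{lem:soft},
\[
\int_0^1\sum_iC_i(\theta)\,d\theta\le4\int_0^{1/4}\min\big\{KT,\ 4W(u)n(u)\max\{1,u/u_0\}^{4/5}\big\}\,du .
\]
The range $u\le u_0$ contributes at most $16\Phi$. If $u_0<1/4$, then $\theta_*\le u_0<1$, so $F(u_0)=W(u_0)n(u_0)=W(u_0)/u_0^2$. The remaining range therefore contributes at most
\[
16W(u_0)\int_{u_0}^\infty u^{-2}(u/u_0)^{4/5}\,du=80\,u_0F(u_0)\le80\Phi,
\]
because $F$ is nonincreasing. Altogether $\Reg(T)\le(96+5e)B\Phi\le110B\Phi$. \qed

\subsection{Evaluating $\Phi$}

\begin{lemma}\label{lem:phi}
$\max\{KT\theta_*,\Psi/e\}\le\Phi\le2KT\theta_*+6\Psi$.
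\end{lemma}
\begin{proof}
We have $\Phi=KT\theta_*+\int_{\theta_*}^1Wn$. Together with \eqref{eq:top}, applied to the indicator of the $K$ largest $\varepsilon_i$, this gives the first inequality. For the second, we may assume $\theta_*<1$, so that $W(\theta_*)n(\theta_*)=KT$. If $\theta_*\ge T^{-1/2}$, the integral is at most $W(\theta_*)/\theta_*=KT\theta_*$.

Otherwise $W(\theta_*)=K$. An arm with $\varepsilon_i\le\theta_*$ has $z=\sqrt{N_i}(\theta_*-V_i)\ge1$, so
\[
\int_{\theta_*}^1w_i\le N_i^{-1/2}\int_z^\infty e^{-x^2}dx\le\theta_*w_i(\theta_*).
\]
These arms contribute at most $KT\theta_*$ in total. Each other arm has $w_i(\theta_*)\ge1/e$, so there are fewer than $3K$ of them. Each contributes at most $\int_0^1w_in\le\min\{T\varepsilon_i,2\sqrt T\}$, for a total of at most $6\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
The first claim follows from Theorem~\ref{thm:indep} and Lemma~\ref{lem:phi}. For the second, let $x=(m/K)\min\{1,N/T\}$ and $\ell=\log(e+x)$, and let $\varphi$ be the outer minimum in the statement.

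Clearly $\Psi\le KT\varphi$. By definition, $me^{-N(\theta_*-V)_+^2}\ge K\max\{1,T\theta_*^2\}$. This gives $\theta_*\le\sqrt{m/(KT)}$, and it gives $N(\theta_*-V)^2\le\log x$ whenever $\theta_*\ge V+N^{-1/2}$. So $\theta_*\le\varphi$ and $\Phi\le8KT\varphi$.

Conversely, let $\theta=\varphi/2$. Since $\Phi\ge\theta F(\theta)$, it suffices to bound $W(\theta)n(\theta)/(KT)$ below by a constant. Note that $mn(\theta)\ge KT$. If $\theta\le V$, then $W(\theta)=m$ and we are done. Otherwise $\theta\le\sqrt{\ell/N}$ and $\theta-V\le\frac12\sqrt{\ell/N}$. The ratio is then at least $(e+x)^{-1/4}\max\{1,x/\ell\}$, which is bounded away from zero on $x\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cross}}

Here and below we use, for $0\le x\le1/4$,
\begin{equation}\label{eq:kl}
\KL\big(\Ber(\tfrac12),\Ber(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le3x^2 .
\end{equation}

\textbf{(a)} The bound follows from \eqref{eq:master}, Lemma~\ref{lem:over} and $T\,\E D\le5m/4$. The integral is at most $2\sqrt{5mKTL}\le\psi/B$.

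For $\gamma$, assume $\tau_*\ge1$ and put $x=\sqrt{8L/\tau_*}$. At most $2KT/\tau_*$ arms have $N_i<\tau_*/2$, and all other arms have $c_i\le\max_j\omega_j+x$. So the integral is at most
\[
KT\big(\max_j\omega_j+x\big)+\frac{2KT}{\tau_*}\cdot\frac{5L}x=KT\max_j\omega_j+\frac92KT\sqrt{2L/\tau_*}\le\gamma/B .
\]

\textbf{(b)} Take $\rho=1/2$ in \eqref{eq:amort}. In rounds where the left side is positive, subtract $\Delta/4\le\Delta_{S_t}/4$. Then in every round
\[
\tfrac14\I\{G_t\}\Delta_{S_t}\le B\sum_ip_i^{S^*}\Big(d_i-\frac\Delta{4BK}\Big)_++B\sum_ip_i^{S_t}(\bar\mu_{i,t}-\mu_i-\theta_i)_+ .
\]
By Lemma~\ref{lem:under}, the first term has mean at most $20B^2K^2/(H\Delta)$. Since $W\le m$, we have $H=n(\theta_*)\ge KT/m$. Sum over $t$ and use \eqref{eq:cost}.

\textbf{(c)} This trade-off is in the spirit of \citet{lattimore15}. Let $m=K=B=1$, $N_1=0$ and $a=\sqrt{\log T/(96T)}$. Then $\Phi\le2\sqrt T$. One action triggers a Bernoulli arm and pays its outcome. The other triggers nothing and pays $1/2+a$. The arm has mean $1/2$ under $\Prob_0$ and $1/2+2a$ under $\Prob_1$. In the second environment $\Gamma_{1/2}=0$.

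Let $E$ be the event that the arm is played fewer than $T/2$ times. If the regret under $\Prob_0$ is $O(\sqrt T)$, then $\Prob_0(E)\ge1/2$ for large $T$. By data processing and \eqref{eq:kl},
\[
\tfrac12\log\big(1/\Prob_1(E)\big)-\log2\le\KL(\Prob_0,\Prob_1)\le12a^2T=\tfrac18\log T .
\]
So $\Prob_1(E)\ge T^{-1/4}/4$. The regret under $\Prob_1$ is then at least $aT^{3/4}/8$, which is unbounded. \qed

\section{Lower Bounds for Hybrid CMAB-T}

All instances below have deterministic triggering. The reward is a constant depending on the action, plus $B$ times the sum of the triggered outcomes. Hence \eqref{eq:ident} and Conditions~\ref{c:mono} and~\ref{c:tpm} hold. Arms not used in a construction are never triggered, and are independent $\Ber(1/2)$ both online and offline.

\subsection{The Lower Bound in Theorem~\ref{thm:indep}}

\begin{lemma}\label{lem:groups}
Let $J_1,\dots,J_q$ be disjoint nonempty sets of arms, with $q\le K$, and let $\theta_1,\dots,\theta_q\in(0,1]$. Then
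\[
R^*(T)\ge\frac B{32}\sum_{j=1}^q\theta_j\min\Big\{T,\ n(\theta_j)\sum_{i\in J_j}w_i(\theta_j)\Big\}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1. Instances.} An action selects from each group $J_j$ either one arm, which is triggered, or a safe option of value $1/2+\theta_j/4$. The reward is $B$ times the sum of the selected values. All samples are independent Bernoulli variables.

Consider one group $J$ with scale $\theta$. Write $w_i=w_i(\theta)$, $W_J=\sum_{i\in J}w_i$ and $n=n(\theta)$. In state $0$, all online and offline means in $J$ equal $1/2$. In state $i\in J$, arm $i$ instead has online mean $1/2+\theta/2$ and offline mean $1/2+(\theta/2-V_i)_+$. This respects the bias bound.

Draw the states of the groups independently, giving probability $1/2$ to state $0$ and $w_i/(2W_J)$ to state $i$. The regret is a sum over groups. It therefore suffices to bound the average regret of one group with the states of the others fixed. Let $\Prob_0$ and $\Prob_i$ be the corresponding laws.

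\textbf{Step 2. Change of measure.} Generate the successive online observations of each arm in advance. Let $k=\lfloor n/2\rfloor$, and let $E_i$ be the event that arm $i$ is selected more than $k$ times. This event does not depend on the online observations of arm $i$ after the first $k$. The likelihood ratio $\Lambda_i$ of those $k$ observations and the offline samples of arm $i$ satisfies
\[
\E_0\Lambda_i^2=(1+\theta^2)^k\big(1+(\theta-2V_i)_+^2\big)^{N_i}\le e^{1/2}/w_i\le2/w_i .
\]
By Cauchy--Schwarz, $w_i\Prob_i(E_i)^2\le2\Prob_0(E_i)$. Let $y=\sum_{i\in J}(w_i/W_J)\Prob_i(E_i)$. Jensen's inequality gives $\sum_{i\in J}\Prob_0(E_i)\ge W_Jy^2/2$.

\textbf{Step 3. Regret.} In state $0$, each selection of an arm costs $B\theta/4$, and on $E_i$ arm $i$ is selected more than $n/2$ times. In state $i$, each round without arm $i$ costs at least $B\theta/4$, and outside $E_i$ there are at least $T/2$ such rounds. The average regret of the group is thus at least
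\[
\frac{B\theta}8\Big(\frac n2\cdot\frac{W_Jy^2}2+\frac T2(1-y)\Big)\ge\frac{B\theta}{32}\min\{T,nW_J\},
\]
since $y^2/2+1-y\ge1/2$.
\end{proof}

We apply the lemma twice. First suppose $\theta_*>0$, and let $h=T/n(\theta_*)\ge1$, so that $W(\theta_*)\ge Kh$. Add arms to a group until its total weight $\sum w_i(\theta_*)$ reaches $h$, and then start a new group. Completed groups weigh less than $2h$, and the remainder weighs less than $h$. If $q$ groups are completed, then $2q+1>K$, so $q\ge K/2$. Using $\min\{q,K\}$ of them at scale $\theta_*$ gives $R^*(T)\ge BKT\theta_*/64$. This also holds trivially when $\theta_*=0$.

Second, use the $K$ arms with the largest $\varepsilon_i$ as singleton groups, at scales $\theta_i=\min\{\varepsilon_i,T^{-1/2}\}$. Then $n(\theta_i)=T$ and $w_i(\theta_i)\ge1/e$, so $R^*(T)\ge B\Psi/(32e)$.

By Lemma~\ref{lem:phi}, $B\Phi\le(128+192e)R^*(T)\le650R^*(T)$. \qed

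\subsection{The Lower Bound in Theorem~\ref{thm:deplow}}\label{app:deplow}

\begin{lemma}\label{lem:blocks}
Let $\mathcal J$ be a nonempty family of disjoint blocks of at most $K$ arms each. For the arms in these blocks, let $\delta_i\in[0,1/4]$ satisfy $3N_i(\delta_i-V_i)_+^2\le L/16$. For $J\in\mathcal J$, let $0<a_J<\sum_{i\in J}\delta_i$, and put
\[
\lambda_J=\max_{i\in J}\delta_i,\qquad \sigma=\min_{J\in\mathcal J}\min\Big\{a_J,\ \sum_{i\in J}\delta_i-a_J\Big\}.
\]
There are environments $\nu_0$ and $(\nu_J)_{J\in\mathcal J}$ in $\mathcal I$, with common action set $\mathcal J\cup\{\varnothing\}$, such that:

(i) $\nu_0$ has $\omega=V$ and $\Delta_J=Ba_J$. In every environment, each $J$ is optimal or has gap at least $Ba_J$.

(ii) An algorithm with regret at most $B\sigma T^{3/4}/24$ in all these environments has regret at least $\frac{BL}{96}\sum_Ja_J/\lambda_J^2$ in $\nu_0$.
\end{lemma}
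\begin{proof}
\textbf{Step 1. Online outcomes.} Action $\varnothing$ triggers nothing and pays $BK$. Action $J$ triggers the arms of $J$ and pays $B(K-a_J+\sum_{i\in J}(X_i-1/2))\ge0$. Different blocks are independent, both online and offline. Within a block,
\[
X_i=\tfrac12+\frac{\delta_i}{\lambda_J}\big(Y_J-\tfrac12\big)
\]
for one Bernoulli variable $Y_J$. Under $\nu_0$ every $Y_J$ has mean $1/2$. The environment $\nu_J$ differs only in block $J$, where $Y_J$ has mean $1/2+\lambda_J$, so that $\mu_i=1/2+\delta_i$. The gaps are then as in (i). Under $\nu_J$, action $J$ beats every other action by at least $B\sigma$.

\textbf{Step 2. Offline data.} Let $f_i=(\delta_i-V_i)_+$ and $\eta=e^{-L/16}=(4T)^{-1/8}$. The log of arm $i\in J$ will have law $Q_i^0=\Ber(1/2)^{\otimes N_i}$ under $\nu_0$ and $Q_i^1=\Ber(1/2+f_i)^{\otimes N_i}$ under $\nu_J$. Both respect the bias bound, and $\nu_0$ is unbiased.

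Let $\tilde Q_i$ be $Q_i^0$ conditioned on at least $N_i/2$ ones. That event has probability at least $1/2$, and on it $Q_i^1/Q_i^0\ge(1-4f_i^2)^{N_i/2}\ge\eta$ by \eqref{eq:kl}. Therefore $Q_i^0\ge\frac12\tilde Q_i$ and $Q_i^1\ge\frac\eta2\tilde Q_i$.

Couple the logs of block $J$ through a hidden bit $\xi_J$, which equals $1$ with probability $1/2$ under $\nu_0$ and $\eta/2$ under $\nu_J$. Given $\xi_J=1$, draw the logs independently from the laws $\tilde Q_i$. Given $\xi_J=0$, draw them independently from $2Q_i^0-\tilde Q_i$ under $\nu_0$, and from $(Q_i^1-\frac\eta2\tilde Q_i)/(1-\frac\eta2)$ under $\nu_J$. Each log then has the required i.i.d.\ law. Given $\xi_J=1$, the whole dataset has the same law in both environments.

\textbf{Step 3. Regret.} Let $T_J$ be the number of plays of $J$. Let $\Prob'$ and $\Prob'_J$ be the laws under $\nu_0$ and $\nu_J$ given $\xi_J=1$. The chain rule and \eqref{eq:kl} give
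\[
\KL(\Prob',\Prob'_J)\le3\lambda_J^2\,\E'T_J\le6\lambda_J^2\,\E_0T_J .
\]
The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\KL(P,Q)}$ for every event $E$ \citep[Theorem~14.2]{ls20}. If both regrets are at most $R=B\sigma T^{3/4}/24$, it yields
\[
\tfrac12e^{-6\lambda_J^2\E_0T_J}\le\Prob'(T_J\ge T/2)+\Prob'_J(T_J<T/2)\le\frac{4R}{B\sigma T}+\frac{4R}{\eta B\sigma T}\le\frac{T^{-1/4}}{3\eta}\le\frac\eta2 .
\]
Thus $\E_0T_J\ge L/(96\lambda_J^2)$. The regret in $\nu_0$ is $B\sum_Ja_J\E_0T_J$, which proves (ii).
\end{proof}

\textbf{The bias threshold.} Take one block, with $\delta_i=V_i\in(0,1/4]$ and $a_J=\sum_{i\in J}V_i/\rho_0$ for a given $\rho_0>1$. The hypothesis of the lemma holds for every $N$. This proves the converse stated after Corollary~\ref{cor:dom}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:deplow}]
Let $x_i=\bar c_i/16$, and group the arms into classes $I_k=\{i:2^{k-1}<g_i/B\le2^k\}$, $k\in\mathbb Z$. Sort each class by decreasing $x_i$, and cut it into consecutive blocks of $K$ arms, the last possibly shorter. For a block $J\subseteq I_k$ put $a_J=2^k$.

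Let $\mathcal J$ consist of the blocks with $\sum_{i\in J}x_i>2a_J$. For such a block, define $\lambda_J<\max_{i\in J}x_i$ by $\sum_{i\in J}\min\{x_i,\lambda_J\}=2a_J$, and put $\delta_i=\min\{x_i,\lambda_J\}$. Then $(\delta_i-V_i)_+\le\frac18\sqrt{L/N_i}$, so Lemma~\ref{lem:blocks} applies, with $B\sigma\ge g_{\min}$. By (i), all its environments have $\Delta^i_{\min}\ge g_i$. Hence
\[
R^*(T,g)\ge\min\Big\{\frac{BL}{96}\sum_{J\in\mathcal J}\frac{a_J}{\lambda_J^2},\ \frac{g_{\min}T^{3/4}}{24}\Big\},
\]
which is also true if $\mathcal J$ is empty. It remains to show that $\bar\Gamma(128g)\le\frac14\sum_{J\in\mathcal J}a_J/\lambda_J^2$.

Fix a class $I_k$. If its first block is not in $\mathcal J$, put $y_i=x_i$ on $I_k$. Otherwise let $\lambda$ be the level $\lambda_J$ of the first block, and put $y_i=\min\{x_i,\lambda\}$ on $I_k$. In both cases, any set of at most $K$ arms of $I_k$ has $\sum y_i\le2^{k+1}$. So any set of at most $K$ arms whose highest class is $I_k$ has $\sum y_i\le2^{k+2}<8\max g_i/B$. Thus $\theta=16y$ is feasible for $\bar\Gamma(128g)$.

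In the first case the class costs nothing. In the second it costs at most $M/(16\lambda)$, where $M=|\{i\in I_k:x_i>\lambda\}|$.
\begin{itemize}
\item If $M\le K$, these $M$ arms lie in the first block. So $M\lambda\le2^{k+1}$, and $M/\lambda\le2\cdot2^k/\lambda^2$.
\item If $M>K$, then $K\lambda=2^{k+1}$. The first $\lfloor M/K\rfloor\ge M/(2K)$ blocks all belong to $\mathcal J$ and have level $\lambda$. So $M/\lambda=(M/K)2^{k+1}/\lambda^2\le4\lfloor M/K\rfloor2^k/\lambda^2$.
\end{itemize}
In both cases $M/\lambda\le4\sum_{J\in\mathcal J,\,J\subseteq I_k}a_J/\lambda_J^2$. Summing over classes completes the proof.
\end{proof}

\textbf{Independent logs.} Define $\bar c_i$ with $KN_i$ in place of $N_i$. Then $\sum_{i\in J}3N_if_i^2\le L/16$ for each block. In Step~2, draw the logs independently from $Q_i^0$ or $Q_i^1$. The divergence between the laws under $\nu_0$ and $\nu_J$ is then at most $L/16+3\lambda_J^2\E_0T_J$. Step~3 without conditioning gives $\frac\eta2e^{-3\lambda_J^2\E_0T_J}\le4R/(B\sigma T)\le\eta^2/2$. This again implies $\E_0T_J\ge L/(96\lambda_J^2)$, and the rest of the proof is unchanged.

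\end{document}
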